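\documentclass[12pt]{llncs}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\PLS}{\ensuremath{\mathtt{PLS}}}
\newcommand{\IS}{\textsc{IS}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\eps}{\varepsilon}

\title{Computing approximately individually stable outcomes in symmetric additively-separable hedonic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An outcome of a hedonic game is individually stable if no player can gain by joining a coalition none of whose members objects to her. In symmetric additively-separable games such outcomes exist, but finding one is \PLS-complete. We ask whether the problem becomes easier when a player moves only to multiply her utility by more than~$\alpha$. We show that the factor needed is a fractional power of the number $n$ of players. The problem is \PLS-complete for $\alpha=n^{1/3-\eps}$, and \PLS-hard under randomized reductions for $\alpha=n^{1/2-\eps}$. It can be solved in polynomial time for $\alpha=O(n^{2/3})$. Both negative results hold for tiered games, in which distinct positive weights differ by a factor of at least $\sqrt n$. For these games we achieve $\alpha=O(\sqrt n)$, which matches the exponent of the randomized lower bound. We also achieve $\alpha=O(d)$ in every game whose negative edges form a $d$-degenerate graph. The negative results use probabilistically checkable proofs. The sublinear factors come from algorithms that learn large enemy-free sets from their own failed runs.
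\end{abstract}

\section{Introduction}

In a hedonic game, players split into coalitions and each player judges an outcome by the members of her own coalition. Bogomolnaia and Jackson~\cite{BJ} call an outcome \emph{individually stable} if every profitable move of a single player is vetoed by a member of the coalition that she wants to join. Gairing and Savani~\cite{GS} proved that it is \PLS-complete to find such an outcome when utilities are symmetric and additively separable.

That result concerns players who move for any gain, however small. In this paper players have inertia: they move only if their utility grows by more than a factor $\alpha$. We study how large $\alpha$ must be before a stable outcome can be found efficiently.

\subsection{The model}

A game is an undirected graph $G=(V,E,w)$ on $n$ players, with non-zero integer edge weights given in binary. The endpoints of a positive edge are \emph{friends}, and those of a negative edge are \emph{enemies}. An outcome $p$ is a partition of $V$ into coalitions. An edge is \emph{internal} if it lies within a coalition. The utility $u_i(p)$ is the total weight of the internal edges at $i$.

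We write $w(i,S)$ for the total weight of the \emph{positive} edges from $i$ to $S$. Likewise, $w(S)$ and $w(S,T)$ are the total positive weights inside $S$ and between disjoint sets $S$ and $T$. A set is \emph{peaceful} if it contains no two enemies, and an outcome is peaceful if all its coalitions are.

\begin{definition}
Let $\alpha\ge1$. An outcome $p$ is \emph{$\alpha$-stable} if $w(i,C)\le\alpha\,u_i(p)$ for every player $i$ and every $C\in p\cup\{\emptyset\}$ that contains neither $i$ nor an enemy of $i$.
\end{definition}

The $1$-stable outcomes are exactly the individually stable ones. We call a game \emph{tiered} if any two distinct positive weights differ by a factor of at least $\sqrt n$. This includes the usual encoding of lexicographic preferences, where friendships have ranks and a player first counts her friends of the top rank, then those of the next rank, and so on.

\subsection{An example}

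Take players $g,h,a,f_1,\dots,f_k$. Player $h$ has edges of weight $W$ to $g$ and to every $f_i$. Each $f_i$ is an enemy of $g$ and has an edge of weight $1$ to $a$. Consider the outcome $\{\{g,h\},\{a,f_1,\dots,f_k\}\}$. No $f_i$ can join $h$, because $g$ objects. However, $h$ can join the $f_i$ and raise her utility from $W$ to $kW$. The outcome is therefore $\alpha$-stable if and only if $\alpha\ge k$.

Here edges of weight $1$ assemble a crowd that unsettles a player with arbitrarily large utility. Our reductions exploit such crowds, and our algorithms have to anticipate them.

\subsection{Justification of the model}

Of the three single-player stability requirements in~\cite{BJ}, individual stability is the one for which inertia can matter. Contractually individually stable outcomes can already be found in polynomial time~\cite{GS}. For Nash stability, where there is no veto, no factor helps. Indeed, it is \PLS-complete to find an outcome with no improving move from a non-positive to a non-negative utility (the problem \textsc{sumCIS} of~\cite{GS}), and such a move beats every factor $\alpha$.

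\subsection{Computational problems}

For $\alpha=\alpha(n)$, let $\alpha$-\IS{} be the problem of finding an $\alpha$-stable outcome. A move that violates $\alpha$-stability increases the total weight of the internal edges. So a solution always exists, and the problem lies in the class \PLS{} of polynomial local search problems~\cite{JPY}.

We reduce from the \PLS-complete problem \textsc{CircuitFlip}~\cite{JPY}. Its input is a circuit that assigns an $m$-bit number $\val(y)$ to each $y\in\{0,1\}^m$. The task is to find a $y$ whose value cannot be increased by changing one bit.

\subsection{Our results}

We show that, for every fixed $0<\eps<1/3$, the problem $n^{1/3-\eps}$-\IS{} is \PLS-complete, and $n^{1/2-\eps}$-\IS{} is \PLS-hard under randomized reductions (Theorem~\ref{t:hard}). Both statements hold for tiered games. The reduction stores a solution of \textsc{CircuitFlip} in a crowd of compatible players. It rests on a graph in which every large independent set of ``active'' vertices encodes a solution of at least a prescribed value (Theorem~\ref{t:gap}).

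One might expect hardness up to $n^{1-\eps}$, as for approximating social welfare~\cite{BCS}. This is not the case. We solve $(3\sqrt n+1)$-\IS{} in polynomial time for tiered games (Theorem~\ref{t:tier}), and $O(n^{2/3})$-\IS{} for all games (Theorem~\ref{t:general}). These algorithms never search for large peaceful sets. A run can fail only by producing such a set, and the next run makes use of it. Finally, if the negative edges form a $d$-degenerate graph, we solve $32d$-\IS{} in polynomial time (Theorem~\ref{t:few}). Figure~\ref{f:table} collects the bounds in terms of~$n$.

\begin{figure}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & \ \PLS-complete\ & \ \PLS-hard (randomized)\ & \ polynomial time\ \\
\hline
tiered games & $n^{1/3-\eps}$ & $n^{1/2-\eps}$ & $O(n^{1/2})$\\
all games & $n^{1/3-\eps}$ & $n^{1/2-\eps}$ & $O(n^{2/3})$\\
\hline
\end{tabular}
\caption{The complexity of $\alpha$-\IS. The exponent $1/2$ is optimal for tiered games unless all of \PLS{} has randomized polynomial-time algorithms. For general games a gap remains.}
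\label{f:table}
\end{figure}

\subsection{Related work}

The closest work is that of Gairing and Savani~\cite{GS}, which settles the case $\alpha=1$. We borrow their supernodes and adapt their NOR gate on three coalitions. We also follow them and Els\"asser and Tscheuschner~\cite{ET} in using circuits of light edges to observe and steer other players. Exact stability has since been studied on restricted graphs~\cite{IE,HKMO}, and multiplicative relaxations have been studied for the core~\cite{DP}. We know of no earlier work on the complexity of $\alpha$-\IS{} for $\alpha>1$.

Approximate pure equilibria are \PLS-hard to find in general congestion games~\cite{SV}. Constant factors are achievable in linear congestion games~\cite{CFGS} and in cut games~\cite{BCK,CJ}. Section~\ref{s:general} follows the scheme of Caragiannis, Fanelli, Gravin and Skopalik~\cite{CFGS}, which works through decreasing scales and uses the end of one phase to bound the next. Group moves were added to that scheme by Caragiannis and Jiang~\cite{CJ}. Setting aside large independent sets as colour classes is a familiar step in approximate colouring.

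Section~\ref{s:gap} adapts known PCP techniques: the graph of Feige et al.~\cite{FGLSS}, repetition in the style of~\cite{FK,Mos}, smoothness~\cite{Khot}, folding~\cite{BGS}, the test of Samorodnitsky and Trevisan~\cite{ST} with the analysis of H\aa stad and Wigderson~\cite{HW}, and randomized and derandomized graph products~\cite{BS,AFWZ}. We give the details because we need one graph to serve exponentially many statements, with efficient decoding.

\subsection{Outline of the paper}

Section~\ref{s:few} treats games with few enemies. Section~\ref{s:gap} constructs the graph that Section~\ref{s:hard} uses to prove hardness. Sections~\ref{s:tier} and~\ref{s:general} give the algorithms for tiered and general games. Section~\ref{s:open} lists open problems.

\section{Games with few enemies}\label{s:few}

A graph is $d$-degenerate if each of its subgraphs has a vertex of degree at most $d$. The following theorem gives a constant factor if, for example, each player has a bounded number of enemies, or the negative edges form a planar graph.

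\begin{theorem}\label{t:few}
If the negative edges form a $d$-degenerate graph, where $d\ge1$, then a $32d$-stable outcome can be found in polynomial time.
\end{theorem}

\begin{proof}
We place the players irrevocably. Let $U$ be the set of unplaced players. For $i\in U$ let $\delta_i=w(i,U)$. Let $a_i$ be the maximum of $w(i,C)$ over the existing or empty coalitions $C$ that contain no enemy of $i$. Whatever happens later, no coalition open to $i$ will be worth more than $a_i+\delta_i$ to her.

If $a_i\ge\delta_i$ for some $i$, we place $i$ in a coalition that attains $a_i$. She can then never gain more than a factor $2$. Otherwise $\delta_i>a_i\ge0$ for all $i\in U$. It now suffices to find a non-empty peaceful $S\subseteq U$ with $w(i,S)\ge\delta_i/(16d)$ for all $i\in S$, and to make $S$ a new coalition.

Orient the negative edges with out-degree at most $d$. Mark each player of $U$ independently with probability $\rho=1/(4d)$, and let $S$ consist of the marked players with no marked out-neighbour. Then $S$ is peaceful. Two friends both lie in $S$ with probability at least $\rho^2(1-\rho)^{2d}>\rho^2/2$. Since $w(U)=\frac12\sum_{i\in U}\delta_i$, the quantity
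\[
F(S)=w(S)-\frac1{16d}\sum_{i\in S}\delta_i
\]
has positive expectation. The method of conditional expectations finds a peaceful $S$ with $F(S)>0$. Deleting a player with $w(i,S)<\delta_i/(16d)$ increases $F$. As $F(\emptyset)=0$, repeated deletion ends with the required set.
\qed
\end{proof}

\section{Key technical result: independent sets that encode solutions}\label{s:gap}

In this section, sets of vertices are passed to and from circuits as indicator vectors.

\begin{theorem}\label{t:gap}
Fix $0<\eps<1/3$ and let $r=3$. Let $\varphi(b,y)$ be a circuit with $b,y\in\{0,1\}^m$, and let $S\ge2$ be at least its size. In time polynomial in $S$ one can construct a graph $\Gamma$ whose vertices are split into two sides, positive integers $N,K,Q$ with
\[
N/K\ \ge\ 2(SQ)^{1/r-\eps},
\]
and three circuits with the following properties.
\begin{enumerate}
\item[(i)] The first maps $b$ to a set $\Gamma_b$ of \emph{active} vertices.
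\item[(ii)] The second maps $(b,y)$ to a set $J(b,y)$ of vertices. If $\varphi(b,y)=1$, this is an independent subset of $\Gamma_b$ with $N$ vertices on each side.
\item[(iii)] The third maps $(b,I)$ to a string $y$. If $I$ is an independent subset of $\Gamma_b$ and $|I|\ge K$, then $\varphi(b,y)=1$.
\end{enumerate}
The number of vertices and the sizes of the circuits are at most $Q$. The same holds with $r=2$ for a randomized construction, in which (iii) holds for all $b$ and $I$ simultaneously with probability at least $1/2$.
\end{theorem}

The proof has four steps. A \emph{witness} for $b$ is a $y$ with $\varphi(b,y)=1$.

\paragraph{Step 1: Constraints.}
We use PCPs of proximity~\cite{BGHSV,Dinur} in the following standard form. For every $\delta>0$ there are $\gamma_0>0$ and a polynomial-time algorithm that turns a circuit $\Phi(z)$ into a 3-CNF formula $\psi(z,z')$ with two properties. From any $z$ with $\Phi(z)=1$, one can compute in polynomial time a $z'$ such that $(z,z')$ satisfies $\psi$. If $z$ has relative distance more than $\delta$ from every input accepted by $\Phi$, then every $(z,z')$ violates at least a $\gamma_0$ fraction of the clauses.

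Fix $\delta>0$ and a binary code $\Enc$ that can be encoded, and decoded from a $2\delta$ fraction of errors, in polynomial time. Let $\Phi$ accept the strings $(\Enc(b'),\Enc(y))$ with $\varphi(b',y)=1$. To the clauses of $\psi$ we add one \emph{pin} for each variable in the first half of $z$. The pin requires this variable to equal the corresponding bit of $\Enc(b)$. We duplicate constraints so that half are clauses and half are pins. Each constraint has three \emph{slots} holding its variables, and a pin holds the same variable three times. Only the values required by the pins depend on $b$.

A witness yields an assignment that satisfies all constraints. Conversely, call an assignment \emph{good} if it violates less than a fraction $\gamma=\min(\gamma_0,\delta)/2$ of them. In a good assignment, the halves of $z$ are within distance $2\delta$ of some $\Enc(b')$ and $\Enc(y)$ with $\varphi(b',y)=1$. The first half is also within $\delta$ of $\Enc(b)$. So $b'=b$, and decoding the second half gives a witness.

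\paragraph{Step 2: Repetition.}
Let $t<k\le\ell$ be constants. Draw a uniformly random $\ell$-tuple $W$ of constraints. Choose $k$ of its positions at random and call them \emph{hidden}. Choose distinct random hidden positions $i_1,\dots,i_t$ and a random slot at each, and let $v_1,\dots,v_t$ be the variables in these slots. Let $U$ consist of the set of hidden positions, the constraints at the other positions, and the pairs $(i_1,v_1),\dots,(i_t,v_t)$.

A \emph{label} of $W$ assigns bits to its $3\ell$ slots so as to satisfy each of its clauses. It is \emph{valid} if, moreover, all slots of pins carry the required values. A label of $U$ assigns bits to the slots at unhidden positions and to the $t$ pairs. Restriction gives a map $\pi$ from labels of $W$ to labels of $U$. Two distinct labels of $W$ differ at some position, which is hidden with probability $k/\ell$. So, for fixed $W$ and labels $a\ne a'$,
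\begin{equation}\label{e:smooth}
\Pr[\pi(a)=\pi(a')]\le k/\ell .
\end{equation}
A \emph{labelling} gives a valid label to each $W$ and a label to each $U$. Its \emph{value} is the probability that $\pi$ maps the first to the second.

\begin{lemma}\label{l:rep}
For every $\eta>0$ there are $t$ and $k$ such that, for every constant $\ell\ge k$, a witness for $b$ can be computed in polynomial time from $b$ and a labelling of value at least $\eta$.
\end{lemma}

\begin{proof}
Fix the hidden set and the unhidden constraints so that the conditional value is at least $\eta$. Let $U_s$ be the list of the first $s$ pairs. Let $x_s\in\{0,1\}^s$ consist of the bits that the label of $W$ gives to the first $s$ chosen slots. Put
\[
P_s=\Ex_{U_s}\sum_{x\in\{0,1\}^s}\Pr[x_s=x\mid U_s]^2 .
\]
Then $P_0=1$, and $P_t\ge\eta^2$ by Jensen's inequality.

Fix $s<t$ and $x$, and condition on $U_s$. Let $\mu$ be the probability that $x_s=x$. For an unused hidden position $i$, let $\mu_{i,c}$ be this probability given that position $i$ holds constraint $c$. The constraints at these positions are independent and uniform, so $\sum_i\Ex_c(\mu_{i,c}-\mu)^2\le1$ by Bessel's inequality. Hence $\Ex_{i,c}|\mu_{i,c}-\mu|\le\xi:=(k-t)^{-1/2}$.

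Given that the next pair is $(i,v)$, let $\nu_e$ be the probability that $x_s=x$ and the next bit is $e$. Then $\nu_0+\nu_1=\Ex[\mu_{i,c}\mid i,v]$, so $\Ex|\nu_0+\nu_1-\mu|\le\xi$. Define the assignment $\zeta_i$ by letting $\zeta_i(v)$ be an $e$ that maximizes $\nu_e$.

Suppose that no $\zeta_i$ is good. If $\zeta_i$ violates the constraint at position $i$, then a valid label disagrees with $\zeta_i$ in at least one of the three slots there. Hence
\[
\Ex\max(\nu_0,\nu_1)\le\Ex_{i,c}\Big[\mu_{i,c}\big(1-\tfrac13\mathbf 1[\zeta_i\text{ violates }c]\big)\Big]\le(1-\gamma/3)\mu+\xi .
\]
Since $\nu_0^2+\nu_1^2\le\mu\max(\nu_0,\nu_1)+|\nu_0+\nu_1-\mu|$, we get $\Ex(\nu_0^2+\nu_1^2)\le(1-\gamma/3)\mu^2+2\xi$.

If no choice of $s,U_s,x,i$ gives a good assignment, then $P_{s+1}\le(1-\gamma/3)P_s+2^{s+1}\xi$ for all $s<t$. So $P_t\le(1-\gamma/3)^t+2^{t+1}\xi$. This is below $\eta^2$ if we take first $t$ and then $k$ large, which is a contradiction. There are polynomially many candidate assignments, and we try them all.
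\qed
\end{proof}

\paragraph{Step 3: The test.}
All functions in this step take values $\pm1$. A \emph{proof string} has an entry $A_U(f)$ for each $U$ and each function $f$ on the labels of $U$. For each $W$, consider the functions on its labels that depend only on the slots of pins. They form a subgroup $H_W$ under multiplication. The proof string has one entry for each coset $g_0H_W$, where $g_0$ is a fixed representative. For $\chi\in H_W$, let $B_W(g_0\chi)$ be this entry times the value of $\chi$ on the valid labels. The \emph{position} read to evaluate $B_W(g)$ thus does not depend on $b$.

For a set $\beta$ of labels write $\hat B_W(\beta)=\Ex_g\,B_W(g)\prod_{a\in\beta}g(a)$. If $\chi$ is $-1$ exactly on the valid labels, then $B_W(g\chi)=-B_W(g)$. So $\hat B_W(\beta)\ne0$ implies that $\beta$ contains an odd number of valid labels, and hence at least one.

Fix $q\ge3$ and $\eta=2^{-2q^2-1}$. Take $t,k$ from Lemma~\ref{l:rep} and $\ell\ge k/\eta$. A \emph{test} is drawn as follows. Draw $U$, and then $(W_j,\pi_j)$ for $j\in[q]$ independently given $U$. For each $j$, colour the labels of $W_j$ red or blue at random. For $i,j\in[q]$, draw independent uniform functions $f_i$ on the labels of $U$, and $g_j$ and $e_{ij}$ on the labels of $W_j$. Given colours $\kappa=(\kappa_1,\dots,\kappa_q)$, put
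\[
h_{ij}(a)=\begin{cases}g_j(a)f_i(\pi_j(a))&\text{if $a$ has colour $\kappa_j$,}\\ e_{ij}(a)&\text{otherwise,}\end{cases}
\qquad
X_{ij}=A_U(f_i)B_{W_j}(g_j)B_{W_j}(h_{ij}).
\]
The string \emph{passes} if there is a $\kappa$ for which all $X_{ij}$ equal $1$. A \emph{view} of the test is a choice of $\kappa$ together with values for the at most $q^2+2q$ positions then read. There are at most $2^{q^2+3q}$ views. They do not depend on $b$, but $b$ determines which of them \emph{accept}, that is, make all $X_{ij}$ equal to $1$.

A witness gives a labelling of value $1$. Evaluating every function at these labels gives an \emph{honest} string. It passes every test: take $\kappa_j$ to be the colour of the label of~$W_j$. Let $\sigma=2^{q+2-q^2}$.

\begin{lemma}\label{l:test}
A witness for $b$ can be computed in polynomial time from $b$ and any string that passes with probability more than $\sigma/2$.
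\end{lemma}

\begin{proof}
For some fixed $\kappa$ we have $\Ex\prod_{i,j}\frac{1+X_{ij}}2>2^{1-q^2}$. Expanding the product gives a non-empty $F\subseteq[q]^2$ with $\Ex\prod_{(i,j)\in F}X_{ij}\ge2^{-q^2}$. By symmetry assume $(1,1)\in F$.

Condition on everything except $f_1$, $g_1$ and $e_{11}$. The product has the form $A'(f_1)\,C(g_1)\,B_{W_1}(h_{11})$, where $A'$ collects the other factors that involve $f_1$. The function $A'$ is determined by $U$ and the choices made for $j\ge2$. The conditional expectation is
\[
\sum_\beta\hat B_{W_1}(\beta)\,\hat C(\beta)\,\hat A'(\tilde\beta),
\]
where $\beta$ ranges over sets of labels of colour $\kappa_1$, and $\tilde\beta$ is the set of labels of $U$ with an odd number of $\pi_1$-preimages in $\beta$. We apply Cauchy--Schwarz, Parseval and Jensen, and average over the colouring for $j=1$. This gives
\[
2\eta\le\Ex\sum_\beta2^{-|\beta|}\,\hat B_{W_1}(\beta)^2\,\hat A'(\tilde\beta)^2,
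\]
where the sum is now over all $\beta$. By~\eqref{e:smooth} and $\binom{|\beta|}2\le2^{|\beta|}$, the terms in which $\pi_1$ is not injective on $\beta$ contribute at most $k/\ell\le\eta$. In the other terms $\tilde\beta=\pi_1(\beta)$.

Label each $W$ by drawing $\beta$ with probability $\hat B_W(\beta)^2$ and taking a valid member. Label each $U$ by drawing $A'$ given $U$, drawing a set $\beta'$ with probability $\hat A'(\beta')^2$, and taking a random member (any label if $\beta'=\emptyset$). Given $U$, the function $A'$ is independent of $(W_1,\pi_1)$. Since $1/|\beta|\ge2^{-|\beta|}$, the expected value of this labelling is at least $\eta$. All these distributions can be computed in polynomial time. So conditional expectations give a labelling of value at least $\eta$, and Lemma~\ref{l:rep} applies.
\qed
\end{proof}

\paragraph{Step 4: The graph.}
Let $M_0$ be the number of possible tests and $L$ the length of a proof string. Both are polynomial in $S$. For a polynomially large $M\ge2M_0/\sigma$, we make a list of $M$ tests. It has $\lfloor\rho M\rfloor$ copies of each test of probability $\rho$, and at most $M_0$ arbitrary further tests. Call a string \emph{bad} for $b$ if it passes with probability at most $\sigma/2$. A bad string passes at most $\sigma M$ of the listed tests.

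We choose $2N$ \emph{seeds}, each a $D$-tuple of listed tests, so that the following holds.
\begin{quote}
$(*)$ For every $b$ and every string that is bad for $b$, fewer than $K$ seeds consist only of tests that the string passes.
\end{quote}

For $r=2$, let $N=\sigma^{-D}$ and $K=L+m+9$, and draw the seeds independently and uniformly. A fixed $b$ and string violate $(*)$ with probability at most $\binom{2N}KN^{-K}\le2^K/K!\le2^{-K}$. By a union bound, $(*)$ holds with probability at least $1/2$.

For $r=3$, choose $M$ so that the list can be identified with the vertices of an explicit non-bipartite Ramanujan graph~\cite{LPS}. We take its degree to be even, at least $4\sigma^{-2}$ and $O(\sigma^{-2})$. Its non-trivial normalized eigenvalues then have absolute value at most $\lambda\le\sigma$. The seeds are the walks with $D\ge2$ vertices. A set of density at most $\sigma$ contains at most a $(\sigma+\lambda)^{D-1}$ fraction of these walks~\cite{AFWZ}. So $(*)$ holds with $K=\lfloor2N(2\sigma)^{D-1}\rfloor+1\le4N(2\sigma)^{D-1}$.

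A vertex of $\Gamma$ is a seed together with mutually consistent views of its $D$ tests. Two vertices are adjacent if they belong to the same seed or give different values to some position. We assign $N$ seeds, with their vertices, to each side. A vertex is active for $b$ if all its views accept. The set $J(b,y)$ contains, for each seed, the vertex formed by the accepting views of the honest string described above. This gives (i) and (ii).

If $I\subseteq\Gamma_b$ is independent, its views agree with a single proof string, whose remaining entries we set to $1$. This string passes all tests of $|I|$ seeds. If $|I|\ge K$, it is not bad by $(*)$, and Lemma~\ref{l:test} gives (iii).

Each of the three circuits needs $\mathrm{poly}(S,D)$ gates per vertex. Therefore
\[
N/K\ge2^{(q^2-O(q))D}/\mathrm{poly}(S),\qquad Q\le2^{(rq^2+O(q))D}\,\mathrm{poly}(S,D).
\]
The constants in $O(q)$ are absolute, and the polynomials depend only on $q$. We take $q$ large in terms of $\eps$, and then take $D$ to be a large constant multiple of $\log S$. This gives $N/K\ge2(SQ)^{1/r-\eps}$ and proves Theorem~\ref{t:gap}.\qed

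\section{Hardness of approximate individual stability}\label{s:hard}

\begin{theorem}\label{t:hard}
Fix $0<\eps<1/3$. The following hold even for tiered games.
\begin{enumerate}
\item[(a)] $n^{1/3-\eps}$-\IS{} is \PLS-complete.
\item[(b)] $n^{1/2-\eps}$-\IS{} is \PLS-hard under randomized reductions. That is, a randomized polynomial-time algorithm turns an instance of \textsc{CircuitFlip} into a game such that, with probability at least $1/2$, every $n^{1/2-\eps}$-stable outcome yields a local optimum in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
Given an instance of \textsc{CircuitFlip}, let $\varphi(b,y)=1$ if and only if $\val(y)\ge b$, where $b$ is read as a number. Apply Theorem~\ref{t:gap}, with $r=3$ for (a) and $r=2$ for (b), and assume that (iii) holds. We choose $S$ polynomial in the size of the instance and so large that the game below has $n\le SQ$ players. Then $\alpha=n^{1/r-\eps}$ satisfies
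\begin{equation}\label{e:gap}
N-K\ge\alpha K .
\end{equation}

Each negative edge outweighs all positive edges together. A player who sits with an enemy would rather be alone, so every $\alpha$-stable outcome is peaceful. All positive weights are powers of $n^2$, so the game is tiered. From now on we consider an $\alpha$-stable outcome.

\begin{lemma}\label{l:follow}
If $x$ has an edge of weight $\omega>0$ to a player whose coalition contains no enemy of $x$, then $x$ has an internal edge of weight at least $\omega$.
\end{lemma}
\begin{proof}
Otherwise her utility is below $\omega/n$, and she can obtain at least $\omega$ by moving. This contradicts stability, as $\alpha\le n$.
\qed
\end{proof}

\paragraph{Supernodes and followers.}
The \emph{supernodes} are pairwise enemies, so they lie in different coalitions. Three of them are called $0$, $1$ and $2$.

A \emph{follower} $\langle x_1,\dots,x_k\mid e\rangle$ is a player whose only enemy is $e$. She has positive edges of decreasing weight to $x_1,\dots,x_k$, and these are heavier than all her other positive edges. The last player $x_k$ is always an enemy of $e$. By Lemma~\ref{l:follow}, the follower sits with the first $x_i$ who is not with $e$.

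A \emph{signal} is a player who sits with $0$ or $1$ and thereby represents a bit. For instance, $\langle0\mid1\rangle$ is a constant signal. For signals $a,a'$ consider
\[
x=\langle a,a',2\mid0\rangle,\qquad x'=\langle x,0\mid1\rangle,\qquad x''=\langle x',1\mid2\rangle .
\]
If $a$ or $a'$ is $1$, these three players sit with $1,0,0$. Otherwise they sit with $2,2,1$. So $x''$ is a signal equal to the NOR of $a$ and $a'$. Hence followers can evaluate any circuit on signals.

\paragraph{Levels.}
The game has levels $1,\dots,m$, and level $i$ outputs a bit $b_i$. Its \emph{target} $t_i$ is the $m$-bit number $b_1\cdots b_{i-1}10\cdots0$. We omit the index $i$ from the players of the level.

The level has two supernodes called \emph{arenas}, one for each side of $\Gamma$. For each vertex $v$ it has a supernode $s_v$, the \emph{home} of $v$, and a \emph{vertex player} $f_v$. The players $f_v$ and $f_{v'}$ are enemies if $v$ and $v'$ are adjacent. Also, $f_v$ is an enemy of all supernodes except $s_v$ and the arena of her side. Finally there is a \emph{hub} $h$, who is an enemy of all supernodes except the two arenas of her level.

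For $i=1,\dots,m$ we add the following followers and positive edges, in this order.
\begin{enumerate}
\item A circuit that computes signals $z_v$, with $z_v=0$ if and only if $v\in\Gamma_{t_i}$.
\item For each $v$, a \emph{guard} $\langle z_v,s_v\mid1\rangle$ and then an edge from the guard to $f_v$. The guard sits with $0$ if $v$ is active, and with $s_v$ otherwise.
\item Edges of one common weight $\omega_i$ from $h$ to all $f_v$.
\item For each $v$, the followers $r_v=\langle h,1\mid f_v\rangle$ and $r'_v=\langle r_v,0\mid h\rangle$. If $f_v$ is with $h$, both sit with $1$. Otherwise $r_v$ sits with $h$ and $r'_v$ with $0$. So the signals $r'_v$ describe the set $I_i=\{v: f_v\text{ is with }h\}$.
\item A circuit that computes $y^i$ from $(t_i,I_i)$ as in Theorem~\ref{t:gap}(iii), and outputs $b_i=\varphi(t_i,y^i)$.
\end{enumerate}

\paragraph{Feedback.}
Next we add a circuit that computes three things. The first is $y^*$, which is $y^i$ for the last $i$ with $b_i=1$, or $0^m$ if there is no such $i$. The second is a best neighbour $y^+$ of $y^*$. The third is, for each level $i$, a signal $z'_v$ for each vertex $v$, equal to $1$ if and only if $v\in J(t_i,y^+)$.

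For each vertex player $f_v$, with arena $a$, we then add a \emph{guide} $\langle z'_v,a\mid1\rangle$, an edge from the guide to $f_v$, and an edge from $s_v$ to $f_v$. The guide sits with $a$ if $z'_v=1$, and with $0$ otherwise.

The positive weights decrease strictly in the order in which the edges were added, apart from the ties in item~3. Every follower therefore meets the condition on her weights. The friends of $f_v$ are, in decreasing order, her guard, the hub, her guide and her home.

\begin{lemma}\label{l:sound}
Every vertex player sits with one of her friends. If $b_i=0$ then $|I_i|<K$.
\end{lemma}
\begin{proof}
No enemy of $f_v$ is with $s_v$. Indeed, all other vertex players and supernodes are enemies of $s_v$, and $r_v$ sits with $h$ or $1$, who are also enemies of $s_v$. Lemma~\ref{l:follow} gives the first claim. If $v$ is not active, the guard is with $s_v$, so by the same lemma $f_v$ is there too, and $v\notin I_i$. Thus $I_i\subseteq\Gamma_{t_i}$. The set $I_i$ is independent because the outcome is peaceful. Theorem~\ref{t:gap}(iii) gives the second claim.
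\qed
\end{proof}

\begin{lemma}\label{l:crowd}
If $\val(y^+)\ge t_i$ then $b_i=1$.
\end{lemma}
\begin{proof}
Suppose that $b_i=0$. Let $a$ be an arena of level $i$ that is not with $h$, and let $C$ be its coalition. Let $J$ be the part of $J(t_i,y^+)$ on the side of $a$. It is an independent set of $N$ active vertices.

A vertex player $f_v$ in $C$ belongs to this level and side. She sits with a friend, and this can only be her guide, so $v\in J$. The players $r_v$ and $r'_v$ of the level sit with $h$, $0$ or $1$, so they are not in $C$. Hence $C$ contains no enemy of $h$ and no enemy of any $f_v$ with $v\in J$.

Let $v\in J$. The guide of $f_v$ is in $C$, so by Lemma~\ref{l:follow} she is with her guide, the hub or her guard. The guard is with her enemy $0$. So $f_v\in C$ unless $v\in I_i$. By Lemma~\ref{l:sound}, $w(h,C)>(N-K)\omega_i$. On the other hand, $h$ has at most $K-1$ internal edges of weight $\omega_i$, and her other positive edges weigh less than $\omega_i$ in total. So $u_h<K\omega_i$, and~\eqref{e:gap} contradicts $\alpha$-stability.
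\qed
\end{proof}

Let $b$ be the number $b_1\cdots b_m$. If $b\ne0$, then $b=t_i$ for the last $i$ with $b_i=1$. So in every case $\val(y^*)\ge b$. Suppose that $y^*$ is not a local optimum. Then $\val(y^+)\ge b+1$, so $b$ has a zero bit. If $b_j$ is the last zero bit, then $t_j=b+1$, and Lemma~\ref{l:crowd} gives $b_j=1$. This is a contradiction. Hence $y^*$, which can be read off the signals, is a local optimum. This proves Theorem~\ref{t:hard}.
\qed
\end{proof}

\section{Tiered games}\label{s:tier}

Both remaining algorithms keep a partition of $V$ into peaceful \emph{classes}. Initially all classes are singletons, and every other class that we create has more than $\sqrt n$ members. Suppose that a peaceful set meets more than $2\sqrt n$ classes. Then it contains more than $\sqrt n$ singleton classes, and we can merge these into one class. We call this \emph{learning a class}. It can happen at most $\sqrt n$ times.

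\begin{theorem}\label{t:tier}
In a tiered game, a $(3\sqrt n+1)$-stable outcome can be found in polynomial time.
\end{theorem}

\begin{proof}
A run starts with all players alone and \emph{free}. It has one stage for each positive weight $\omega$, in decreasing order. Call the endpoints of an edge of weight $\omega$ \emph{$\omega$-friends}. In stage $\omega$ we apply the following operations to free players $h$ for as long as possible.
\begin{enumerate}
\item[(a)] Move $h$ to a coalition in which she has no enemy and more $\omega$-friends than in her own.
\item[(b)] Form a new coalition from $h$ and all her $\omega$-friends in one class who are alone, if they outnumber the $\omega$-friends in her own coalition.
\item[(c)] If $h$ is not alone but has no $\omega$-friend in her coalition, make her a singleton.
\end{enumerate}
Operations (a) and (b) increase the number of internal edges of weight $\omega$. Operation (c) preserves it and applies at most $n$ times in a row. So the stage takes polynomial time. At its end, all players who are not alone become \emph{settled}. A settled player sits with a settled friend and never moves again.

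The outcome is always peaceful. If a final coalition meets more than $2\sqrt n$ classes, we learn a class and start a new run. Otherwise we return the outcome.

Consider a player $h$ and another final coalition $T$ that contains no enemy of $h$. Suppose that $h$ was alone at the end of stage $\omega'$ and has an $\omega'$-friend $f\in T$. At that time $f$ was alone or in a coalition of settled players. Either way her coalition was a subset of $T$, so (a) was applicable, which is impossible. In particular, $w(h,T)=0$ if $h$ never settles.

Now let $h$ settle in stage $\omega$ with $k\ge1$ $\omega$-friends in her coalition, so that $u_h\ge k\omega$. We have just seen that she has no heavier edge to $T$. Her lighter edges weigh at most $\sqrt n\,\omega$ in total. The members of $T$ who were settled by the end of stage $\omega$ formed a single coalition, so by (a) at most $k$ of them are $\omega$-friends of $h$. The other members of $T$ were alone, so by (b) each class contains at most $k$ such $\omega$-friends. Hence
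\[
w(h,T)\le(\sqrt n+k+2\sqrt n\,k)\,\omega\le(3\sqrt n+1)\,u_h .
\]
\qed
\end{proof}

\section{General games}\label{s:general}

Without gaps between the weights, a disturbance can climb through many scales in small steps. To prevent this we allow several players to join a coalition at once and expel their enemies from it.

\begin{theorem}\label{t:general}
In every game, an $O(n^{2/3})$-stable outcome can be found in polynomial time.
\end{theorem}

By adding isolated players we may assume that $n=\nu^6$ for an integer $\nu\ge2$. Besides the classes, we keep a list of peaceful sets called \emph{blocks}, which is initially empty. A pair of players is \emph{covered} if it lies in a block. A peaceful set is \emph{familiar} if it meets at most $2\sqrt n$ classes and contains at most $n^{4/3}$ uncovered pairs.

Whenever a run creates an unfamiliar coalition, we restart. Before doing so we learn a class if the first condition fails, and otherwise add the coalition as a block. There are never more than $n^{2/3}$ blocks, so there are $O(n^{2/3})$ restarts. It therefore suffices to analyse one run for as long as all its coalitions are familiar.

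\paragraph{Moves.}
Let $p$ be a peaceful outcome, and give each player a \emph{price} $c_i\in(0,\infty]$. Write $c(X)=\sum_{i\in X}c_i$. A \emph{move} is a triple $(C,X,Y)$, with $C\in p\cup\{\emptyset\}$, $X\subseteq C$ and $Y\subseteq V\setminus C$, such that $Y\cup(C\setminus X)$ is peaceful. The move makes this set a coalition and makes the members of $X$ singletons. Its \emph{movers} are $X\cup Y$, its \emph{cost} is $c(X\cup Y)$, and its \emph{yield} is $w(Y)+w(Y,C\setminus X)$. It is \emph{profitable} if its yield exceeds its cost.

A \emph{star} $(h,J)$ consists of a player $h$ and a set $J$ of friends of $h$ within one class. We identify it with the move $(\emptyset,\emptyset,\{h\}\cup J)$.

\begin{lemma}\label{l:search}
A polynomial-time algorithm either finds a profitable move or correctly reports that all of the following hold.
\begin{enumerate}
\item[(a)] Every star satisfies $w(h,J)\le c_h+c(J)$.
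\item[(b)] No move with $|Y|=1$ is profitable.
\item[(c)] If $Y\cup(C\setminus X)$ is familiar, the yield of the move $(C,X,Y)$ is at most $19n^{2/3}$ times its cost.
\end{enumerate}
\end{lemma}

\begin{proof}
For a given $C$, let $N(Y)$ be the set of members of $C$ with an enemy in $Y$. To check (a), take for each $h$ and each class the members $f$ whose edge to $h$ weighs more than $c_f$. To check (b), take $X=N(Y)$. A violation gives a profitable move, so assume that (a) and (b) hold.

Call an edge at $y$ \emph{large for $y$} if it weighs more than $2c_y$. Let $w^*(Y,T)$ be the sum, over $y\in Y$, of the weights of the edges from $y$ to $T$ that are large for $y$. Let $Z$ be a class and $x$ a player. Applying (a) to $x$ and the members of $Z$ whose edge to $x$ is large for them gives
\begin{equation}\label{e:load}
w^*(Z,\{x\})\le2c_x .
\end{equation}
For each $C$, each block $B$ and each class $Z$, we maximize
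\begin{align}
w(Y)+w(Y,B\cap C)-c(Y)-c(N(Y))&\quad\text{over }Y\subseteq B\setminus C,\label{e:block}\\
w^*(Y,C)-c(Y)-3c(N(Y))&\quad\text{over }Y\subseteq Z\setminus C.\label{e:class}
\end{align}
Here we omit the players $y$ with $c_y+c(N(\{y\}))=\infty$. Both functions are supermodular, so they can be maximized in polynomial time~\cite{GLS}. If a value is positive, then $(C,N(Y),Y)$ is profitable. For~\eqref{e:block} this holds because $N(Y)\cap B=\emptyset$. For~\eqref{e:class} it holds because $w^*(Y,N(Y))\le2c(N(Y))$ by~\eqref{e:load}.

Suppose that no value is positive. Consider a move as in (c) with finite cost $\kappa$, and let $A=C\setminus X$. Note that $N(Y)\subseteq X$. We split the edges in its yield into three groups.

\emph{Edges that are large for an endpoint in $Y$.} For each class $Z$ we have $w^*(Y\cap Z,Y)\le2\kappa$ by~\eqref{e:load}, and $w^*(Y\cap Z,A)\le3\kappa$ by~\eqref{e:class}. At most $2\sqrt n$ classes meet $Y$, so these edges weigh at most $10\sqrt n\,\kappa$.

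\emph{Covered edges.} By~\eqref{e:block}, each block contributes at most $\kappa$. The total is at most $n^{2/3}\kappa$.

\emph{All other edges.} These are uncovered, and weigh at most $2c_y$ for each endpoint $y\in Y$. Call $y\in Y$ \emph{busy} if she has more than $n^{2/3}$ of them. The edges at the players of $Y$ who are not busy weigh at most $2n^{2/3}\kappa$. By familiarity, at most $2n^{2/3}$ players are busy. The edges of this group from one busy player into $Y$ weigh at most $2c(Y)\le2\kappa$, and those into $A$ weigh at most $\kappa$ by (b). So the group weighs at most $8n^{2/3}\kappa$.

Adding the three bounds gives (c).
\qed
\end{proof}

\paragraph{The algorithm.}
A run starts from singletons and proceeds in phases $j=1,2,\dots$. Let
\[
\tau_0=w(V)+1,\qquad\theta_j=\tau_{j-1}/n^3,\qquad\tau_j=\theta_j/(2000n^3).
\]
In phase $j$ let $\mu(x)=\nu^{\min(k,4)}$, where $k\ge0$ is the least integer with $x\le\theta_jn^k$. The function $\mu$ is non-decreasing and satisfies $\mu(x/n)\ge\mu(x)/\nu$. It equals $1$ for $x\le\theta_j$ and $n^{2/3}$ for $x>\tau_{j-1}$.

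Every internal edge has a \emph{score}. At the start of the phase, an internal edge of weight $x$ gets score $160n^{2/3}x$ if $x>\tau_{j-1}$, and score $x$ otherwise. Players who have been \emph{frozen} have price $\infty$. The price of any other player is $\tau_j$ plus twice the total score of her current internal edges. We perform the following steps for as long as possible.
\begin{itemize}
\item \emph{Star step:} execute a star $(h,J)$ with $\sum_{f\in J}\mu(w_{hf})w_{hf}>c_h+c(J)$, where $w_{hf}$ is the weight of the edge $\{h,f\}$. Such a star is found in the same way as a violation of (a).
\item \emph{Ordinary step:} execute a profitable move found by Lemma~\ref{l:search}.
\end{itemize}
A step \emph{discards} all internal edges at its movers, and we regard the internal edges at the movers after the step as new. In a star step, each edge from $h$ to $J$ becomes a \emph{star edge} with score $\mu(w_{hf})w_{hf}$. Every other new edge gets its weight as its score. So an edge of weight $x$ always has score between $x$ and $160\mu(x)x$, and exactly $x$ if $x\le\theta_j$.

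When no step is available, we freeze all players with utility above $\theta_j$ and the phase ends. By the \emph{closing prices} of a phase we mean the prices just before this freezing. They satisfy (a)--(c) of Lemma~\ref{l:search}. A player $i$ who remains unfrozen has closing price $2u_i+\tau_j$. We stop after the first phase with $\theta_j<1$, so the number of phases is polynomial.

Let $\Psi$ be the total score. The new edges of a step score more than its cost. By the definition of the prices, each step therefore increases $\Psi$ by at least $\tau_j$ plus the total weight of the edges that it discards.

\begin{lemma}\label{l:phase}
During phase $j$, the total score $\Psi$ increases by at most $200n^3\tau_{j-1}$.
\end{lemma}

\begin{proof}
Let $p_0$ be the outcome at the start of the phase, and let $c^0$ be the closing prices of phase $j-1$. For $j=1$ put $c^0_i=\tau_0$, so that (a)--(c) hold trivially. At any moment of the phase, let $R$ be the set of its movers so far. Let $\Lambda$ be the weight of the internal edges of $p_0$ that touch $R$. No member of $R$ is frozen, so $c^0(R)\le4\Lambda+n\tau_{j-1}$.

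Two players outside $R$ are together now if and only if they were in $p_0$, and their edge has kept its score. For a current coalition $T$, let $C$ be the coalition of $p_0$ with $C\setminus R=T\setminus R$, or $C=\emptyset$ if $T\subseteq R$. Then $(C,C\setminus T,T\setminus C)$ is a move in $p_0$ that produces the familiar set $T$. All movers of these moves lie in $R$, and each is a mover in at most two of them. An edge inside $T$ is either counted in the yield or internal in $p_0$. By (c), the current internal edges that touch $R$ weigh at most $\Lambda+38n^{2/3}c^0(R)$.

A current star edge was created in the most recent step of both its endpoints. So the star edges form vertex-disjoint stars, and by (a) they weigh at most $c^0(R)$. Their scores are at most $n^{2/3}$ times their weights.

Finally, all edges counted in $\Lambda$ have been discarded. Those heavier than $\tau_{j-1}$ weigh at least $\Lambda-n^2\tau_{j-1}$ in total. So $\Psi$ has increased by at most
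\[
\Lambda+39n^{2/3}(4\Lambda+n\tau_{j-1})-160n^{2/3}(\Lambda-n^2\tau_{j-1})\le200n^3\tau_{j-1}.
\]
\qed
\end{proof}

It follows that phase $j$ has at most $200n^3\tau_{j-1}/\tau_j=O(n^9)$ steps. So the algorithm runs in polynomial time, and the next lemma completes the proof of Theorem~\ref{t:general}.

\begin{lemma}
The final outcome of a completed run is $1210\,n^{2/3}$-stable.
\end{lemma}

\begin{proof}
Consider a player $h$ and another final coalition $T$ that contains no enemy of $h$. If $h$ is never frozen, her final utility is $0$ and her last closing price is below $1$. By (b) and integrality, $w(h,T)=0$.

Now let $h$ be frozen at the end of phase $j$ with utility $u>\theta_j$. Below, $c$ denotes the closing prices of phase $j$, and $\mu$ is the function of that phase. Let $R$ be the set of players who move later. By Lemma~\ref{l:phase}, the edges discarded in later phases weigh at most $400n^3\tau_j=\theta_j/5$ in total. So the final utility of $h$ is at least $4u/5$. Every edge that touches $R$ and is internal at the end of phase $j$ is later discarded, so $c(R)\le4\theta_j/5+n\tau_j<u$. Also $c_h\le321\mu(u)u$. Hence
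\begin{equation}\label{e:cheap}
c_h+c(R)\le322\,\mu(u)\,u .
\end{equation}

If $T\setminus R$ is non-empty, it equals $C\setminus R$ for a coalition $C$ at the end of phase $j$, and $h\notin C$. Applying (b) to the move $(C,C\cap R,\{h\})$ and using~\eqref{e:cheap} gives $w(h,T\setminus R)\le322n^{2/3}u$.

The edges from $h$ to $T\cap R$ that are lighter than $u/n$ weigh at most $u$ in total. For a class $Z$, let $J$ consist of the members of $T\cap R\cap Z$ whose edge to $h$ weighs at least $u/n$. No star step was available at the end of phase $j$, so
\[
\frac{\mu(u)}{\nu}\,w(h,J)\le c_h+c(J).
\]
By~\eqref{e:cheap}, $w(h,J)\le322\nu u$. The coalition $T$ meets at most $2\sqrt n=2\nu^3$ classes. Therefore $w(h,T)\le(322+644)n^{2/3}u+u\le967n^{2/3}u$, which is at most $1210n^{2/3}\cdot4u/5$.
\qed
\end{proof}

\section{Open problems}\label{s:open}

Assume that some problem in \PLS{} has no randomized polynomial-time algorithm. Then the best exponent that polynomial-time algorithms can achieve for $\alpha$-\IS{} is $1/2$ in tiered games, and lies between $1/2$ and $2/3$ in general games. We have not determined it in the general case. The exponent $2/3$ comes from Lemma~\ref{l:search}(c), where the number of blocks is balanced against the number of busy players.

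Our hardness result for $n^{1/2-\eps}$ uses randomness only to choose the seeds in Step~4. An explicit choice with similar parameters would give \PLS-completeness for this factor. Finally, we do not know whether the linear dependence on $d$ in Theorem~\ref{t:few} can be improved.

\end{document}
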